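\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\we}{\omega_{\mathrm e}}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Sys}{Sys}
\DeclareMathOperator{\rank}{rank}

\title{Necessary and sufficient conditions for the exponential stabilization
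of system nodes by finite-dimensional controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a system node on a complex Banach space, whose input and
output operators may both be unbounded, can be exponentially stabilized by a
finite-dimensional linear time-invariant controller. This is possible exactly
when the node passes the Hautus tests in the closed right half-plane and some
finite-rank proportional-integral feedback yields a semigroup with negative
essential growth bound. For a bounded input operator and strictly proper
controllers, the criterion reduces to stabilizability, detectability and
finiteness of the unstable part. This removes the basis and quasi-finiteness
hypotheses of Xia, Casadei, Ferrante and Scardovi. On Hilbert spaces, we also
characterize the generators that can be stabilized for some choice of input
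and output operators. There, a strictly proper controller can stabilize
infinitely many unstable eigenvalues $\lambda_n$, but only if
$\sum_n(1+|\lambda_n|)^{-1}<\infty$.
\end{abstract}

\section{Introduction}

\subsection{Background}

A controller that is meant to be built should have finitely many states, even
when the plant is a partial differential equation. For plants on Hilbert
spaces with bounded finite-rank input and output operators, a stabilizing
controller of this kind exists exactly when the plant is exponentially
stabilizable and detectable \cite{NJB,JN}. The proof approximates the stable
part of the transfer function by a rational function. The survey \cite{L93}
describes this method and its use for Pritchard--Salamon systems.

Results for more strongly unbounded operators rely on further structure.
Parabolic plants were treated in \cite{Cu84}. Recently, Natarajan and Paunonen
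\cite{NP} used input and output filters to stabilize parabolic plants on
Hilbert spaces whose input and output operators need not be admissible. For
well-posed systems, Logemann \cite{L13} characterized stabilizability by
finite-dimensional sampled-data controllers. The designs of \cite{FP} apply to
boundary control systems, but they contain a full copy of the plant.

Our starting point is the work of Xia, Casadei, Ferrante and Scardovi
\cite{XCFS}. They consider $\dot x=Ax+Bu$, $y=Cx$ on a Banach space, with $B$
bounded and $C$ bounded on $\Dom(A)$, under strictly proper controllers. They
show that the plant has to be stabilizable and detectable and to have finite
unstable part. They prove the converse when the state space has a Schauder
basis of finite-dimensional invariant subspaces \cite[Theorem 4.2]{XCFS}, and
when the plant is quasi-finite, meaning that modal truncation leaves a
remainder of arbitrarily small gain \cite[Theorem 4.13]{XCFS}. The distance
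between their necessary and sufficient conditions is left open.

A second line of work concerns the limits of finite-rank feedback. Compact
perturbations are considered in \cite{T89}, and relatively bounded finite-rank
perturbations in \cite{LT1,LT2,T90}. Spectral consequences of stabilizability
with finitely many inputs are derived in \cite{RZ,JZ}, where \cite{JZ} also
studies the splitting of the state space for admissible input operators. In
the positive direction, Hayat and Loko \cite{HL} construct unbounded state
feedbacks that shift the whole spectrum of generators with a Riesz basis of
eigenvectors and suitable eigenvalue growth.

\subsection{Contributions and outline of the paper}

We solve the existence problem for arbitrary system nodes on Banach spaces. No
basis, analyticity or admissibility is assumed, and the controller may have a
finite-rank feedthrough term. Write its transfer function as
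$H+M/s+O(s^{-2})$. We show that the pair $(H,M)$ alone decides whether the
closed loop generates a semigroup and what its essential growth bound is. The
rest of the controller can always bring the growth bound arbitrarily close to
the larger of this number and the abscissa of the uncontrollable or
unobservable eigenvalues (Theorem~\ref{thm:main}).

For the plants of \cite{XCFS}, the term $M$ has no effect on the essential
growth bound. Their three necessary conditions are therefore sufficient with
no additional hypothesis (Theorem~\ref{thm:classical}). The same criterion, in
Hautus form, holds if $C$ is admissible, or if $B$ is admissible and the state
space is reflexive.

For general nodes, finiteness of the unstable part is not necessary, even
under strictly proper controllers. On Hilbert spaces we find what replaces it
(Theorem~\ref{thm:generators}). A generator can be stabilized, for some choice
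of input and output operators, exactly when it is similar to the sum of a
stable generator and blocks $ik+A_k$, $k\in\Lambda\subseteq\ZZ$, with $A_k$ of
bounded size and norm. A strictly proper controller suffices exactly when one
can also arrange $\sum_{k\in\Lambda}(1+|k|)^{-1}<\infty$. In particular, a
subspace basis for the unstable part is a consequence of stabilization.

Several of our tools are known. Lemma~\ref{lem:cascade} uses the change of
variables of \cite[Proposition 2.5]{XCFS}. The design in
Section~\ref{sec:design} combines rational approximation \cite{NJB,JN},
filtering \cite{NP}, and subtraction of a model of the stable part \cite{Ba}.
On Hilbert spaces, the sufficiency half of Theorem~\ref{thm:classical} could
also be assembled from these references. The construction in
Section~\ref{sec:converse} is a block version of the intertwining method of
\cite{HL} and its predecessors, and the necessity half of
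Theorem~\ref{thm:generators}(a) is related to \cite{JZ,Z10}. To our knowledge,
the reduction to $(H,M)$ and the characterizations in
Theorems~\ref{thm:main} and~\ref{thm:generators}(a),(b) are new.

Section~\ref{sec:problem} defines the closed loop. Necessary conditions are
derived in Section~\ref{sec:necessary} and shown to be sufficient in
Section~\ref{sec:sufficient}. Section~\ref{sec:examples} treats transport,
wave and dispersive equations.

\subsection{Notations}

All spaces are complex Banach spaces, and $\LL(X,Y)$ is the space of bounded
operators. We write $\CC_{\ge\omega}=\{s:\Rea s\ge\omega\}$, and similarly
$\CC_{>\omega}$. The symbol $\lesssim$ hides a constant independent of the
running variables. A \emph{generator} is the generator $A$ of a strongly
continuous semigroup. Its domain carries the graph norm, its resolvent is
$R(s,A)=(s-A)^{-1}$, and its growth bound is $\omega_0(A)$. Its essential
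growth bound is
\[
 \we(A)=\lim_{t\to\infty}t^{-1}\log\|e^{At}\|_{\mathrm{ess}}\le\omega_0(A),
\]
where $\|\cdot\|_{\mathrm{ess}}$ is the distance to the compact operators.
Equivalently, $e^{\we(A)}$ is the essential spectral radius of $e^A$. We use
two standard facts \cite[IV.2.10--IV.2.12]{EN}.
\begin{enumerate}[(E1)]
\item If $\we(A)<\omega$, then $\Spec(A)\cap\CC_{\ge\omega}$ is a finite set
of eigenvalues, its spectral projection has finite rank, and the restriction
of $A$ to the kernel of this projection has growth bound less than $\omega$.
\item Adding a compact operator to $A$ does not change $\we(A)$.
\end{enumerate}
Following \cite{XCFS}, $A$ has \emph{finite unstable part} if it is the direct
sum of a finite-dimensional operator and an exponentially stable generator. By
(E1), this is equivalent to $\we(A)<0$.

\section{Problem statement}\label{sec:problem}

Let $A$ be a generator on $X$ and fix $\lambda\notin\Spec(A)$. Given
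$N\in\LL(U,X)$, $C\in\LL(\Dom(A),Y)$ and $D\in\LL(U,Y)$, consider the plant
\begin{equation}\label{eq:node}
 x-Nu\in\Dom(A),\qquad \dot x=A(x-Nu)+\lambda Nu,\qquad y=C(x-Nu)+Du.
\end{equation}
This is the general form of a \emph{system node} \cite[Section 4.7]{St}, or
\emph{node} for short. Its input operator $B=(\lambda-A)N$ takes values in the
extrapolation space of $A$. We say that $B$ is \emph{bounded} if
$N=R(\lambda,A)B$ with $B\in\LL(U,X)$. If moreover $D=CN$, then
\eqref{eq:node} reads $\dot x=Ax+Bu$, $y=Cx$. These are the plants of
\cite{XCFS}, which we denote by $\Sys(A,B,C)$.

A \emph{controller} $T$ is a system
\begin{equation}\label{eq:controller}
 \dot w=Ew+Fy,\qquad u=Gw+Hy
\end{equation}
on a finite-dimensional space $W$, with bounded coefficients and $H$ of finite
rank. Its transfer function is
\[
 K(s)=H+GR(s,E)F=H+M/s+O(s^{-2}),\qquad M=GF.
\]
We call $(H,M)$ the \emph{leading terms} of $T$. The controller is
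\emph{strictly proper} if $H=0$.

\begin{problem}\label{prob}
Given a node and $\omega\in\RR$, decide whether there is a controller for
which the closed loop generates a semigroup on $X\times W$ with growth bound
less than $\omega$.
\end{problem}

Exponential stabilization is the case $\omega=0$. Since both the input and the
output operator may be unbounded, the closed loop needs a careful definition.

\subsection{Nodes and closed loops as relations}

We identify the node \eqref{eq:node} with the linear space $S$ of all
quadruples $(x,u,\dot x,y)\in X\times U\times X\times Y$ that satisfy it. Here
$\dot x$ is just the name of a vector. For $s\notin\Spec(A)$, put
\[
 N(s)=N+(\lambda-s)R(s,A)N,\qquad P(s)=D+(\lambda-s)CR(s,A)N.
\]
The function $P$ is the transfer function of $S$. Solving \eqref{eq:node} for
$x-Nu$ gives
\begin{equation}\label{eq:solve}
 (x,u,sx-f,y)\in S\iff
 x=R(s,A)f+N(s)u,\quad y=CR(s,A)f+P(s)u.
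\end{equation}
Hence $(\lambda,N,D)$ can be replaced by $(s,N(s),P(s))$ without changing $S$.
Conversely, a linear space $S$ of quadruples is a node if it has the following
two properties.
\begin{enumerate}[(N1)]
\item The pairs $(x,\dot x)$ that occur with $u=0$ form the graph of a
generator $A$.
\item For some $s\notin\Spec(A)$, every $(f,u)\in X\times U$ determines
exactly one pair $(x,y)$ with $(x,u,sx-f,y)\in S$, and this pair depends
continuously on $(f,u)$.
\end{enumerate}
Indeed, we then have $x=R(s,A)f+Nu$ and $y=C'f+Du$ with bounded $N,C',D$,
which is \eqref{eq:node} with $\lambda=s$ and $C=C'(s-A)$.

Given a controller $T$, let $S_T$ consist of all $(\xi,v,\dot\xi,y)$, with
$\xi=(x,w)$ and $\dot\xi=(\dot x,\dot w)$, such that
\[
 (x,u,\dot x,y)\in S,\qquad \dot w=Ew+Fy,\qquad\text{where } u=Gw+Hy+v.
\]
The signal $v$ is an auxiliary input.

\begin{definition}
The controller $T$ is \emph{compatible} with $S$ if the elements of $S_T$ with
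$v=0$ satisfy two conditions: the pairs $(\xi,\dot\xi)$ form the graph of a
generator $A_T$, and $\xi=0$ implies $u=0$. It \emph{stabilizes} $S$ if it is
compatible and $\omega_0(A_T)<0$.
\end{definition}

The second condition excludes a singular algebraic loop and is automatic when
$H=0$. Whenever we write $A_T$, compatibility is understood.

\begin{proposition}\label{pro:closed}
If $T$ is compatible with $S$, then $S_T$ is a node. Moreover, for
$s\notin\Spec(A)\cup\Spec(A_T)$, the operator $R(s,A_T)-(R(s,A)\oplus0)$ takes
values in $N(s)(\Ima G+\Ima H)\times W$.
\end{proposition}

\begin{proof}
Take $s$ outside the spectra of $A$, $E$ and $A_T$. By \eqref{eq:solve}, the
elements $(\xi,v,s\xi-(f,g),y)$ of $S_T$ are given by
\[
 x=R(s,A)f+N(s)u,\qquad y=CR(s,A)f+P(s)u,\qquad w=R(s,E)(g+Fy),
\]
where $u$ is any solution of
\[
 (I-K(s)P(s))u=v+K(s)CR(s,A)f+GR(s,E)g.
\]
If $f,g,v$ vanish, then $s\xi=A_T\xi$, so $\xi=0$ and $u=0$. Thus
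$I-K(s)P(s)$ is injective. It is invertible because $K(s)$ has finite rank,
and (N2) follows. The last claim follows from \eqref{eq:solve}, since
$u\in\Ima G+\Ima H$ when $v=0$.
\end{proof}

Finitely many states driven by the output do not affect generation or the
essential growth bound.

\begin{lemma}\label{lem:cascade}
Let $\mathcal A:\mathcal D\to Z$ and $L:\mathcal D\to V$ be linear, where
$\mathcal D\subseteq Z$ and $\dim V<\infty$, and let $E\in\LL(V)$. The operator
\[
 \mathcal A'=\begin{bmatrix}\mathcal A&0\\ L&E\end{bmatrix},\qquad
 \Dom(\mathcal A')=\mathcal D\times V,
\]
is a generator if and only if $\mathcal A$ is a generator and $L$ is bounded
on $\Dom(\mathcal A)$. In this case $\we(\mathcal A')=\we(\mathcal A)$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal A$ is a generator and that $L_\mu=LR(\mu,\mathcal A)$
is bounded. The isomorphism $(\xi,v)\mapsto(\xi,v+L_\mu\xi)$ replaces the
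entry $L$ by $(\mu-E)L_\mu$. So $\mathcal A'$ is similar to a bounded
finite-rank perturbation of $\mathcal A\oplus0$, and (E2) applies.

Conversely, let $\mathcal A'$ be a generator. Its semigroup leaves $0\times V$
invariant, and the generator of the quotient semigroup is $\mathcal A$
\cite[II.2.4]{EN}. For large $\mu$, the lower left entry of
$R(\mu,\mathcal A')$ is $R(\mu,E)LR(\mu,\mathcal A)$. Hence
$LR(\mu,\mathcal A)$ is bounded.
\end{proof}

\section{Necessary conditions and preliminary analysis}\label{sec:necessary}

There are two obstructions to stabilization. The first is familiar from finite
dimensions.

\begin{definition}\label{def:hidden}
A number $s\in\CC$ is a \emph{hidden mode} of $S$ if one of the following
holds:
\begin{enumerate}[(i)]
\item there is a nonzero $x\in\Dom(A)$ with $Ax=sx$ and $Cx=0$;
\item there is a nonzero $\varphi\in X^*$ with $\varphi(\dot x)=s\varphi(x)$
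for all $(x,u,\dot x,y)\in S$.
\end{enumerate}
\end{definition}

Testing (ii) with $u=0$ and with $x=Nu$ shows that it is equivalent to
$A^*\varphi=s\varphi$ and $\varphi N=0$. So the absence of hidden modes is the
usual pair of Hautus tests. The second obstruction lies at high frequency and
depends on the leading terms of the controller.

\subsection{Necessary conditions}

\begin{theorem}\label{thm:necessary}
Let $T_1$ be compatible with a node $S$.
\begin{enumerate}[(a)]
\item Every hidden mode of $S$ belongs to $\Spec(A_{T_1})$.
\item Every controller $T_2$ with the same leading terms as $T_1$ is
compatible with $S$, and $\we(A_{T_2})=\we(A_{T_1})$.
\end{enumerate}
\end{theorem}

The proof rests on the following observation. Feeding back a signal whose
derivative is a bounded function of the state amounts to a bounded
perturbation.

\begin{lemma}\label{lem:smooth}
Let $S$ be a node, and let $L,L'\in\LL(X,U)$ have finite rank and satisfy
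$L\dot x=L'x$ for all $(x,u,\dot x,y)\in S$. Then the pairs $(x,\dot x)$ that
occur in $S$ with $u=Lx$ form the graph of a generator whose essential growth
bound is $\we(A)$.
\end{lemma}

\begin{proof}
Since $(N(s)u,u,sN(s)u,P(s)u)\in S$, we have $sLN(s)=L'N(s)$. The operators
$N(s)$ stay bounded as $s\to+\infty$, so $\|LN(s)\|\to0$. After changing
$\lambda$, we may assume $\|LN\|<1$. Then $I-LN$ is invertible, and hence so
is $J=I-NL$. A vector $x$ occurs with $u=Lx$ exactly when $Jx\in\Dom(A)$, and
in that case
\[
 J\dot x=\dot x-NL'x=AJx+N(\lambda L-L')x.
\]
The operator in question is thus similar to $A+N(\lambda L-L')J^{-1}$, and
(E2) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
(a) In case (i), $(x,0)$ is an eigenvector of $A_{T_1}$. In case (ii),
$(\varphi,0)$ annihilates the range of $s-A_{T_1}$.

(b) For $j=1,2$, let $T_j'$ be the controller on $W_1\times W_2$ given by
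\[
 \dot w_1=E_1w_1+F_1y,\qquad \dot w_2=E_2w_2+F_2y,\qquad u=G_jw_j+Hy.
\]
Its closed loop is that of $T_j$, followed by a finite-dimensional system
driven by $y$. The condition that zero state implies $u=0$ is the same for
both loops, and under this condition $\dot x$, $\dot w_j$ and $y$ are linear
functions of $(x,w_j)$. If $T_j$ is compatible, then $y$ is bounded on
$\Dom(A_{T_j})$ by Proposition~\ref{pro:closed}. Lemma~\ref{lem:cascade}
therefore shows that $T_j'$ is compatible if and only if $T_j$ is, with the
same essential growth bound.

In particular, $S_{T_1'}$ is a node. For $\xi=(x,w_1,w_2)$, set
\[
 L\xi=G_2w_2-G_1w_1,\qquad L'\xi=G_2E_2w_2-G_1E_1w_1.
\]
Because $G_1F_1=G_2F_2$, the identity $L\dot\xi=L'\xi$ holds on $S_{T_1'}$.
The feedback $v=L\xi$ turns $S_{T_1'}$ into the closed loop of $T_2'$. By
Lemma~\ref{lem:smooth}, this loop defines a generator with essential growth
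bound $\we(A_{T_1'})$. Finally, $\xi=0$ gives $v=0$, and then $u=0$ by
compatibility of $T_1'$. Hence $T_2'$, and with it $T_2$, is compatible.
\end{proof}

For finite-rank $H,M\in\LL(Y,U)$, we denote by $\we(H,M)$ the common value of
$\we(A_T)$ over all controllers with leading terms $(H,M)$. We put
$\we(H,M)=+\infty$ if these controllers are not compatible. The number can be
computed from any one of the controllers
\begin{equation}\label{eq:PI}
 \dot w=-aw+My,\qquad u=w+Hy,\qquad W=\Ima M,\quad a\in\RR.
\end{equation}
For $a=0$ this is a proportional-integral controller. The zero controller
gives $\we(0,0)=\we(A)$.

\subsection{Strictly proper controllers}

Let $H=0$. In the variables $z=x-NGw$ and $w$, the closed loop with $v=0$ has
domain $\Dom(A)\times W$ and reads
\begin{equation}\label{eq:zw}
\begin{aligned}
 \dot z&=(A-NMC)z+N(\lambda G-GE-MDG)w,\\
 \dot w&=FCz+(E+FDG)w.
\end{aligned}
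\end{equation}
Let $A_M=A-NMC$, with domain $\Dom(A)$. If $A_M$ is a generator, its graph
norm is equivalent to that of $A$ by the open mapping theorem. The terms
containing $w$ are bounded and of finite rank. So Lemma~\ref{lem:cascade} and
(E2) give
\begin{equation}\label{eq:AM}
 \we(0,M)=\begin{cases}\we(A_M)&\text{if $A_M$ is a generator,}\\
 +\infty&\text{otherwise.}\end{cases}
\end{equation}

For $g\in C^1([0,1],U)$, write $\Phi g=\int_0^1e^{A(1-t)}Ng(t)\,dt$. This
vector lies in $\Dom(A)$, and
\begin{equation}\label{eq:parts}
 \Phi\dot g=A\Phi g+Ng(1)-e^{A}Ng(0).
\end{equation}
We call $B$ \emph{admissible} if $\|(\lambda-A)\Phi g\|\lesssim\sup\|g\|$ for
all such $g$. We call $C$ \emph{admissible} if
$\int_0^1\|Ce^{At}x\|\,dt\lesssim\|x\|$ for all $x\in\Dom(A)$. Each property
follows from the usual $L^p$-admissibility, for any $p$.

\begin{proposition}\label{pro:admissible}
Assume one of the following:
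\begin{enumerate}[(a)]
\item $B$ is bounded;
\item $C$ is admissible;
\item $B$ is admissible and $X$ is reflexive.
\end{enumerate}
Then $\we(0,M)\in\{\we(A),+\infty\}$ for every finite-rank $M$.
\end{proposition}

\begin{proof}
(a) In the variables $(x,w)$, the closed-loop operator differs from
$\left[\begin{smallmatrix}A&0\\ FC&E\end{smallmatrix}\right]$ by a bounded
finite-rank operator. Apply Lemma~\ref{lem:cascade} and (E2).

In the other two cases we may assume by \eqref{eq:AM} that $A_M$ is a
generator. It is enough to prove that $e^{A}-e^{A_M}$ is compact.

(b) For $x\in\Dom(A)$,
\[
 e^Ax-e^{A_M}x=\int_0^1e^{A_M(1-t)}NMCe^{At}x\,dt.
\]
If $\|x\|\le1$, the integral lies in a fixed multiple of the closed absolutely
convex hull of
\[
 \{e^{A_Mt}Nw:\ 0\le t\le1,\ w\in\Ima M,\ \|w\|\le1\}.
\]
This set is compact, and so is its hull.

(c) Fix $\mu\notin\Spec(A_M)$ and put $g_x(t)=MCR(\mu,A_M)e^{A_Mt}x$. For
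$x\in\Dom(A)$,
\[
 e^Ax-e^{A_M}x=\int_0^1e^{A(1-t)}NMCe^{A_Mt}x\,dt=\Phi(\mu g_x-\dot g_x).
\]
By \eqref{eq:parts} and admissibility, the norm of this vector is
$\lesssim\sup\|g_x\|$. Since $X$ is reflexive, the adjoint of $e^{A_Mt}$ is
strongly continuous. The finite-rank operator $MCR(\mu,A_M)e^{A_Mt}$ is
therefore norm continuous in $t$. By the Arzel\`a--Ascoli theorem,
$x\mapsto g_x$ is compact from $X$ to $C([0,1],\Ima M)$.
\end{proof}

\subsection{Structure of the unstable part on Hilbert spaces}

Without such assumptions, the unstable part of a stabilized node can be
infinite-dimensional. On a Hilbert space it is nevertheless very constrained.

\begin{definition}\label{def:band}
A generator $A$ on a Hilbert space has \emph{bandwise finite unstable part},
with \emph{frequency set} $\Lambda\subseteq\ZZ$, if it is similar to an
orthogonal sum
\begin{equation}\label{eq:band}
 A_-\oplus\bigoplus_{k\in\Lambda}(ik+A_k),
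\end{equation}
where $\omega_0(A_-)<0$, each $A_k$ acts on a nonzero Hilbert space $X_k$, and
both $\dim X_k$ and $\|A_k\|$ are bounded in $k$. The set $\Lambda$ is
\emph{thin} if $\sum_{k\in\Lambda}(1+|k|)^{-1}<\infty$.
\end{definition}

\begin{theorem}\label{thm:structure}
If a controller $T$ stabilizes a node on a Hilbert space $X$, then $A$ has
bandwise finite unstable part. If $T$ is strictly proper, the frequency set
can be chosen thin.
\end{theorem}

\begin{proof}
Give $X\times W$ a Hilbert norm and put $A_0=A\oplus(-I)$. If $H=0$, we write
$A_T$ in the variables of \eqref{eq:zw}; otherwise we keep the original
variables. Let $R$, $R_0$, $R_T$ be the resolvents of $A$, $A_0$, $A_T$.
Choose $\delta\in(0,1/3)$ with $\omega_0(A_T)<-3\delta$, choose
$\gamma>\max\{0,\omega_0(A)\}$, and set
\[
 s_k=\gamma+ik,\qquad \Delta_k=R_0(s_k)-R_T(s_k),\qquad k\in\ZZ.
\]
The norms $\|\Delta_k\|$ are bounded. By Proposition~\ref{pro:closed}, or by
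\eqref{eq:zw} if $H=0$, the ranks are at most $m=2\dim W+\rank H$.

We will use the following estimate. If $\mathcal A$ is a generator on a
Hilbert space and $\omega_0(\mathcal A)<\gamma$, then
\begin{equation}\label{eq:sampling}
 \sum_{k\in\ZZ}\bigl(\|R(s_k,\mathcal A)x\|^2
 +\|R(s_k,\mathcal A)^*x\|^2\bigr)\lesssim\|x\|^2.
\end{equation}
Indeed, the resolvent identity gives
$\|R(s_k,\mathcal A)x\|\lesssim\|R(\gamma+it,\mathcal A)x\|$ for
$t\in[k,k+1]$. Integrate the square, sum over $k$, and apply Plancherel's
theorem to $e^{-\gamma t}e^{\mathcal At}x$. The same argument applies to
$\mathcal A^*$.

\smallskip\noindent\emph{Step 1: a determinant for each band.}
On $\CC_{>-3\delta}$, the resolvent $R_T$ is bounded and the spectra of $A$
and $A_0$ coincide. For $s$ in this half-plane, put
\[
 V_k(s)=I+(s_k-s)R_T(s),\qquad \Psi_k(s)=(s-s_k)\Delta_kV_k(s).
\]
The inverse of $V_k(s)$ is $I+(s-s_k)R_T(s_k)$. Since
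$(s-A_0)R_0(s_k)=I+(s-s_k)R_0(s_k)$, it follows that
\begin{equation}\label{eq:factor}
 (s-A_0)R_0(s_k)V_k(s)=I+\Psi_k(s).
\end{equation}
Let $d_k(s)$ be the determinant of the restriction of $I+\Psi_k(s)$ to
$\Ima\Delta_k$. The operator $R_0(s_k)V_k(s)$ is a bijection onto $\Dom(A_0)$.
So \eqref{eq:factor} shows that $s\in\Spec(A)$ if and only if $d_k(s)=0$, and
that $\dim\Ker(s-A)\le m$. When $s-ik$ stays in a fixed compact subset of
$\CC_{>-3\delta}$, the operators $V_k(s)$ and $\Psi_k(s)$ are bounded
uniformly in $k$. Cramer's rule then gives, also uniformly in $k$,
\begin{equation}\label{eq:cramer}
 |d_k(s)|\lesssim1,\qquad \|R(s)\|\lesssim|d_k(s)|^{-1}.
\end{equation}

\smallskip\noindent\emph{Step 2: contours.}
The holomorphic functions $f_k(s)=d_k(s+ik)$ are locally uniformly bounded on
$\CC_{>-3\delta}$, and $f_k(\gamma)=1$. By Montel's theorem their closure
$\mathcal F$ is compact, and no member of $\mathcal F$ vanishes identically.
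For each $f\in\mathcal F$, choose $r\in[-2\delta,-\delta]$ and $t\in[0,1/2]$
such that $f$ has no zero on the segments
\begin{equation}\label{eq:segments}
 r+i[0,2]\qquad\text{and}\qquad[-2\delta,\gamma]+it.
\end{equation}
All functions near $f$ obey a common positive lower bound in modulus on these
segments. By Hurwitz's theorem, they also have a bounded number of zeros in
$[-2\delta,\gamma]+i[0,2]$. Compactness now yields $c>0$, an integer $n$, and
numbers $r_k,t_k$ with the following properties: $|f_k|\ge c$ on the segments
\eqref{eq:segments} for $(r,t)=(r_k,t_k)$, and $f_k$ has at most $n$ zeros in
the above rectangle, counted with multiplicity.

The open rectangles
\[
 \Omega_k=(r_k,\gamma)+i\,(k+t_k,\ k+1+t_{k+1})
\]
are disjoint, and their closures cover the strip
$-\delta\le\Rea s\le\gamma$. The resolvent $R$ is bounded on
$\partial\Omega_k$, uniformly in $k$. On the left and bottom sides this
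follows from \eqref{eq:cramer} for $d_k$, on the top side from
\eqref{eq:cramer} for $d_{k+1}$, and on the right side from
$\gamma>\omega_0(A)$.

\smallskip\noindent\emph{Step 3: the decomposition.}
Define
\[
 \Pi_k=\frac1{2\pi i}\oint_{\partial\Omega_k}R(s)\,ds,\qquad
 L_k=(s_k-A)\Pi_k=\frac1{2\pi i}\oint_{\partial\Omega_k}(s_k-s)R(s)\,ds.
\]
The $\Pi_k$ are spectral projections, with $\Pi_k\Pi_l=0$ for $k\ne l$. By
\eqref{eq:cramer}, the poles of $R$ in $\Omega_k$ have total order at most
$n$. As the eigenspaces have dimension at most $m$, we get
$\rank\Pi_k\le mn$. The $L_k$ are uniformly bounded. Put
$\Lambda=\{k:\Pi_k\ne0\}$ and $X_k=\Ima\Pi_k$. On $X_k$ we have $A=ik+A_k$
with $A_k=\gamma-L_k$, so $\|A_k\|$ is bounded.

Since $\Pi_k=L_kR(s_k)=R(s_k)L_k$, estimate \eqref{eq:sampling} gives
\[
 \sum_k\|\Pi_kx\|^2+\sum_k\|\Pi_k^*x\|^2\lesssim\|x\|^2.
\]
Hence $\mathcal Vx=(\Pi_kx)_k$ is bounded from $X$ into the orthogonal sum
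$\bigoplus_{k\in\Lambda}X_k$. The map $\mathcal V'(x_k)_k=\sum_kx_k$ is
bounded in the opposite direction, because
$\langle\sum x_k,h\rangle=\sum\langle x_k,\Pi_k^*h\rangle$. We have
$\mathcal V\mathcal V'=I$. So $\Pi=\mathcal V'\mathcal V$ is a bounded
projection that commutes with $e^{At}$, and
$x\mapsto((I-\Pi)x,\mathcal Vx)$ carries $A$ to an operator of the form
\eqref{eq:band}. Here $A_-$ is the restriction of $A$ to
$X_-=\bigcap_k\Ker\Pi_k$.

For $x\in X_-$, the function $R(s)x$ extends holomorphically to each
$\Omega_k$. By the maximum principle its norm is $\lesssim\|x\|$ there,
uniformly in $k$. Thus $R(s,A_-)$ is bounded on $\CC_{>-\delta}$ outside a
discrete set. A resolvent is unbounded near the spectrum, so $R(s,A_-)$ exists
and is bounded on all of $\CC_{>-\delta}$. By the Gearhart--Pr\"uss theorem
\cite[V.1.11]{EN}, a Hilbert space generator whose resolvent is bounded on
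$\CC_{>0}$ is exponentially stable. Hence $\omega_0(A_-)<0$.

\smallskip\noindent\emph{Step 4: thinness.}
Let $H=0$. By \eqref{eq:zw}, $A_T=A_0+\mathcal B\mathcal C$ on $\Dom(A_0)$,
where $\mathcal B\in\LL(\CC^j,X\times W)$ and
$\mathcal C\in\LL(\Dom(A_0),\CC^j)$ for some $j$. Put
$\mathcal C_0=\mathcal CR_0(s_0)$, a bounded operator. Then
\[
 \Delta_k=-R_T(s_k)\mathcal B\,\mathcal CR_0(s_k),\qquad
 \mathcal CR_0(s_k)=\mathcal C_0\bigl(I-ikR_0(s_k)\bigr).
\]
Therefore
\[
 \frac{\|\Delta_k\|}{1+|k|}\le\|R_T(s_k)\mathcal B\|
 \Bigl(\frac{\|\mathcal C_0\|}{1+|k|}+\|R_0(s_k)^*\mathcal C_0^*\|\Bigr).
\]
Both factors are square summable by \eqref{eq:sampling}, since $\mathcal B$
and $\mathcal C_0^*$ are defined on $\CC^j$. So
$\sum_k\|\Delta_k\|/(1+|k|)<\infty$. If $k\in\Lambda$, then $I+\Psi_k(s)$
fails to be invertible for some $s\in\Omega_k$, which forces
$1\le\|\Psi_k(s)\|\lesssim\|\Delta_k\|$. Thus $\Lambda$ is thin.
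\end{proof}

\section{Sufficient conditions}\label{sec:sufficient}

The obstructions found in Section~\ref{sec:necessary} are the only ones. The
following theorem answers Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Let $S$ be a node, let $H,M\in\LL(Y,U)$ have finite rank, and let
$\omega\in\RR$. The following statements are equivalent:
\begin{enumerate}[(a)]
\item some compatible controller with leading terms $(H,M)$ satisfies
$\omega_0(A_T)<\omega$;
\item $\we(H,M)<\omega$, and $S$ has no hidden mode in $\CC_{\ge\omega}$.
\end{enumerate}
Consequently, if $\omega_{\mathrm h}$ is the supremum of the real parts of the
hidden modes, then
\[
 \inf_T\omega_0(A_T)=\max\Bigl\{\inf_{H,M}\we(H,M),\ \omega_{\mathrm h}\Bigr\}.
\]
\end{theorem}

For the next statement we recall two notions from \cite{XCFS}. The plant
$\Sys(A,B,C)$ is \emph{stabilizable} if the initial states of the classical
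solutions with $x(t)\to0$ are dense in $X$. It is \emph{detectable} if
$x(t)\to0$ along every classical solution with $u=0$ and $y=0$.

\begin{theorem}\label{thm:classical}
Let $S$ satisfy one of the assumptions of Proposition~\ref{pro:admissible}. A
compatible strictly proper controller with $\omega_0(A_T)<\omega$ exists if
and only if $\we(A)<\omega$ and $S$ has no hidden mode in $\CC_{\ge\omega}$.

In particular, a plant $\Sys(A,B,C)$ on any Banach space is stabilized by a
strictly proper controller if and only if it is stabilizable and detectable
and $A$ has finite unstable part.
\end{theorem}

Theorem~\ref{thm:structure} also has an exact converse.

\begin{theorem}\label{thm:generators}
Let $A$ be a generator on a Hilbert space. There is a node with generator $A$
that is stabilized by
\begin{enumerate}[(a)]
\item some controller, if and only if $A$ has bandwise finite unstable part;
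\item a strictly proper controller, if and only if $A$ has bandwise finite
unstable part with a thin frequency set;
\item a controller with leading terms $(0,0)$, if and only if $A$ has finite
unstable part.
\end{enumerate}
In each case, $U$ and $Y$ can be taken finite-dimensional.
\end{theorem}

The controller of Theorem~\ref{thm:main} is a parallel connection of two
parts. The first is \eqref{eq:PI}, and it leaves only finitely many
eigenvalues in $\CC_{\ge\omega}$. The second has leading terms $(0,0)$ and
removes these eigenvalues. It is built in Section~\ref{sec:design}, and the
parts are joined in Section~\ref{sec:general}. Theorem~\ref{thm:generators} is
proved in Section~\ref{sec:converse}.

\subsection{Small-gain design}\label{sec:design}

A controller with leading terms $(0,0)$ preserves the essential growth bound,
so only eigenvalues have to be excluded. For this, a rational approximation of
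the stable part is enough. Unlike a modal truncation, such an approximation
always exists after filtering.

\begin{proposition}\label{pro:design}
If $\we(A)<\omega$ and $S$ has no hidden mode in $\CC_{\ge\omega}$, then some
compatible controller with leading terms $(0,0)$ satisfies
$\omega_0(A_T)<\omega$.
\end{proposition}

\begin{proof}
Subtracting $\omega$ from $A$, $\lambda$ and $E$ subtracts $\omega$ from
$A_T$, so we assume $\omega=0$. Let $\Pi$ be the projection in (E1), and split
$X=X_+\oplus X_-$ with $X_+=\Ima\Pi$ and $X_-=\Ker\Pi$. If $X_+=0$, the zero
controller works. Otherwise, let $A_\pm$ be the restrictions of $A$, and put
$B_+=(\lambda-A_+)\Pi N$ and $C_+=C|_{X_+}$. Then $(x,u,\dot x,y)\in S$ if and
only if
\[
 \dot x_+=A_+x_++B_+u,\qquad (x_-,u,\dot x_-,y-C_+x_+)\in S_-.
\]
Here $S_-$ is the node with generator $A_-$ and data $\lambda$, $(I-\Pi)N$,
$C|_{\Dom(A_-)}$ and $D-C\Pi N$.

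The triple $(A_+,B_+,C_+)$ is controllable and observable. Indeed, an
eigenvector of $A_+$ in $\Ker C_+$ would give a hidden mode of type (i), and a
left eigenvector $\psi$ with $\psi B_+=0$ would give one of type (ii), with
$\varphi=\psi\Pi$. Restrict the input to a finite-dimensional subspace $U_0$
with $B_+U_0=B_+U$. Compose the output with a bounded map into some $\CC^q$
that is injective on $\Ima C_+$. Both operations preserve controllability and
observability and can be absorbed into the controller. We may therefore assume
that $U$ and $Y$ are finite-dimensional.

Let $\phi(s)=(s+1)^{-3}$, and drive $(A_+,B_+,C_+)$ through the filter
$u=\phi\nu$. The filter is stable and has no zeros, so this cascade is
stabilizable and detectable. Choose a strictly proper observer-based
controller $T_0$ for it, with input $\eta$ and output $\nu$. Under
$\eta=C_+x_++d$, these blocks form a finite-dimensional \emph{nominal loop}
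with a Hurwitz matrix. Its transfer function $\Theta$ from $d$ to $\nu$ is
bounded on $\CC_{\ge0}$.

The transfer function $P_-$ of $S_-$ is holomorphic near $\CC_{\ge0}$. On this
half-plane $R(s,A_-)$ is bounded, and
\[
 CR(s,A_-)=CR(0,A_-)\bigl(I-sR(s,A_-)\bigr).
\]
Hence $\|P_-(s)\|\lesssim(1+|s|)^2$, and $\phi P_-$ tends to zero at infinity
in $\CC_{\ge0}$. In the variable $\zeta=(s-1)/(s+1)$, the entries of
$\phi P_-$ are holomorphic in the unit disc, continuous on its closure, and
zero at $\zeta=1$. They are uniform limits of polynomials in $\zeta$ that
vanish at $1$. So there is a strictly proper rational matrix $Q$, with no pole
other than $-1$, such that
\begin{equation}\label{eq:smallgain}
 \sup_{\CC_{\ge0}}\|\Theta\|\cdot\sup_{\CC_{\ge0}}\|\phi P_--Q\|<1.
\end{equation}

Realize $\phi$ and $Q$ with Hurwitz matrices, and let $T$ be the
interconnection
\[
 \eta=y-Q\nu,\qquad \nu=T_0\eta,\qquad u=\phi\nu.
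\]
Its transfer function is $O(s^{-4})$, so its leading terms are $(0,0)$. By
Theorem~\ref{thm:necessary}(b), $T$ is compatible and $\we(A_T)=\we(A)<0$.

By (E1), it remains to show that $A_T$ has no eigenvalue in $\CC_{\ge0}$.
Suppose that $A_T\xi=s\xi$ with $\Rea s\ge0$. The blocks $\phi$, $Q$ and $S_-$
have no spectrum at $s$. Their states are therefore linear functions of $\nu$,
and
\[
 \eta=C_+x_++d,\qquad d=\bigl(\phi(s)P_-(s)-Q(s)\bigr)\nu.
\]
The nominal loop has no spectrum at $s$ either. Its state is a linear function
of $d$, and $\nu=\Theta(s)d$. Now \eqref{eq:smallgain} forces $\nu=0$ and
$d=0$, whence $\xi=0$.
\end{proof}

\subsection{The general criterion}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication from (a) to (b) follows from Theorem~\ref{thm:necessary}.
Assume (b), and let $T_1$ be the controller \eqref{eq:PI} with $-a<\omega$. It
is compatible, so $S_{T_1}$ is a node, and $\we(A_{T_1})<\omega$.

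We check that $S_{T_1}$ has no hidden mode $s\in\CC_{\ge\omega}$. Note that
$s+a\ne0$. In case (i), $y=0$ and $v=0$ give $(s+a)w=0$. Then $w=0$ and $u=0$,
so $s$ is a hidden mode of $S$. In case (ii), there is a nonzero functional
$(\varphi,\psi)$ with
\[
 \varphi(\dot x-sx)+\psi\bigl(My-(s+a)w\bigr)=0.
\]
Because $v$ is free, this holds for all $(x,u,\dot x,y)\in S$ and all
$w\in W$. Varying $w$ gives $\psi=0$, and again $s$ is a hidden mode of $S$.
Both conclusions contradict (b).

Proposition~\ref{pro:design} now provides a controller $T_2$ for $S_{T_1}$,
with leading terms $(0,0)$ and closed-loop growth bound less than $\omega$.
The parallel connection of $T_1$ and $T_2$ has leading terms $(H,M)$, so it is
compatible with $S$. It has the same closed-loop operator, which proves (a).
The formula for the infimum follows by letting $H$, $M$ and $\omega$ vary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
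The first statement follows from Theorem~\ref{thm:main},
Proposition~\ref{pro:admissible} and $\we(0,0)=\we(A)$.

Let $S=\Sys(A,B,C)$ be stabilizable and detectable, with finite unstable part.
A hidden mode $s\in\CC_{\ge0}$ of type (i) would give the nondecaying solution
$e^{st}x$ with zero input and output. One of type (ii) would give
$\varphi(x(t))=e^{st}\varphi(x(0))$ along all solutions, so decaying solutions
would start in $\Ker\varphi$. Both are excluded, and the first statement
yields a controller.

Conversely, let a strictly proper controller stabilize $S$. Then $\we(A)<0$ by
the first statement. The closed-loop solutions starting in $\Dom(A)\times0$
show that $S$ is stabilizable. A solution with $u=0$ and $y=0$ is a
closed-loop solution with $w=0$, so $S$ is detectable.
\end{proof}

\subsection{Stabilizable generators}\label{sec:converse}

It remains to construct input and output operators for a generator of the form
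\eqref{eq:band}. We do this by shifting all its blocks to the left at once.

\begin{proposition}\label{pro:shift}
Let $A$ have bandwise finite unstable part with frequency set $\Lambda$.
\begin{enumerate}[(a)]
\item There is an exponentially stable generator $\hat A$ on $X$ such that
$R(\lambda,\hat A)-R(\lambda,A)$ has finite rank for all large real $\lambda$.
\item If $\Lambda$ is thin, there is an exponentially stable generator
$\hat A$ with $\Dom(\hat A)=\Dom(A)$ such that $\hat A-A$ is a finite-rank
element of $\LL(\Dom(A),X)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\alpha=\sup\|A_k\|$, $a=\alpha+1$, $\beta=2\alpha+a$ and
$p=\sup\dim X_k$. Both conclusions are preserved by similarities and finite
direct sums. They are trivial for $A_-$ and for finite-dimensional summands.
After splitting $\Lambda$, we may therefore assume that
$A=\bigoplus_{k\in\Lambda}(ik+A_k)$ and that $\Lambda$ lies in one residue
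class modulo an integer $g\ge2\beta$, chosen below. In case (b) we also
discard finitely many indices, so that
\begin{equation}\label{eq:small}
 2a\sum_{k\in\Lambda}\theta_k^{-2}\le\tfrac14,\qquad \theta_k=(1+|k|)^{1/2}.
\end{equation}
Note that $\|e^{(A-a)t}\|\le e^{-t}$.

Fix isometries $J_k:X_k\to\CC^p$. We look for $Q_{kl}\in\LL(X_l,X_k)$ with
\begin{equation}\label{eq:sylvester}
 (ik+A_k)Q_{kl}-Q_{kl}(il+A_l-a)=aJ_k^*J_l.
\end{equation}
For $k=l$, take $Q_{kk}=I$. For $k\ne l$, the left-hand side is $i(k-l)Q_{kl}$
plus a linear map of norm at most $\beta\le|k-l|/2$ applied to $Q_{kl}$. A
Neumann series gives a solution with
\[
 \|Q_{kl}\|\le\frac{2a}{|k-l|},\qquad
 \Bigl\|Q_{kl}-\frac{aJ_k^*J_l}{i(k-l)}\Bigr\|\le\frac{2a\beta}{(k-l)^2}.
\]
By Hilbert's inequality \cite[Section 8.12]{HLP}, the matrix with entries
$1/(k-l)$ off the diagonal and zero on it has norm at most $\pi$ on
$\ell^2(\ZZ)$, and hence on $\ell^2(\ZZ,\CC^p)$. Together with Schur's test
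for the remainder, this shows that $Q=(Q_{kl})$ is bounded on $X$ and
\[
 \|Q-I\|\le\frac{\pi a}{g}+\frac{2\pi^2a\beta}{3g^2}.
\]
We choose $g$ so that the right-hand side is at most $1/4$.

(a) Let $\lambda>\alpha$, and put $R_k=R(\lambda,ik+A_k)$ and
$R_k'=R(\lambda,ik+A_k-a)$. From \eqref{eq:sylvester},
\[
 R_kQ_{kl}-Q_{kl}R_l'=a\,(R_kJ_k^*)(J_lR_l').
\]
The sequences $\|R_k\|$ and $\|R_k'\|$ are square summable. So
$R(\lambda,A)Q-QR(\lambda,A-a)$ factors through $\CC^p$, and
$\hat A=Q(A-a)Q^{-1}$ has the required properties.

(b) Define $\tilde Q_{kl}=(\theta_l/\theta_k)Q_{kl}$. Give $\Dom(A)$ the
equivalent norm $(\sum\theta_k^4\|x_k\|^2)^{1/2}$. Under the isometry
$(x_k)\mapsto(\theta_k^2x_k)$ from $\Dom(A)$ onto $X$, the matrix $\tilde Q$
becomes $((\theta_k/\theta_l)Q_{kl})$. We have
\begin{equation}\label{eq:weights}
 \Bigl|\frac{\theta_l}{\theta_k}-1\Bigr|
 =\frac{|\theta_l^2-\theta_k^2|}{\theta_k(\theta_k+\theta_l)}
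 \le\frac{|k-l|}{\theta_k\theta_l}.
\end{equation}
So the entries of both weighted matrices differ from $Q_{kl}$ by at most
$2a/(\theta_k\theta_l)$ in norm. By \eqref{eq:small},
$\|\tilde Q-I\|\le1/2$ both on $X$ and on $\Dom(A)$. Thus $\tilde Q$ is
invertible on both spaces.

Because $\Lambda$ is thin, the formulas
\[
 b\eta=(a\theta_k^{-1}J_k^*\eta)_k,\qquad cx=\sum_l\theta_lJ_lx_l
\]
define $b\in\LL(\CC^p,X)$ and $c\in\LL(\Dom(A),\CC^p)$. By
\eqref{eq:sylvester}, $A\tilde Q-\tilde Q(A-a)=bc$ on finitely supported
vectors, and by density on $\Dom(A)$. Hence
$\hat A=\tilde Q(A-a)\tilde Q^{-1}=A-bc\tilde Q^{-1}$ has the required
properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generators}]
Necessity in (a) and (b) is Theorem~\ref{thm:structure}. In (c) it follows
from $\we(0,0)=\we(A)$. We prove sufficiency.

(a) By Proposition~\ref{pro:shift}(a), $R(\lambda,\hat A)-R(\lambda,A)=NC'$
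with $N\in\LL(\CC^j,X)$ and $C'\in\LL(X,\CC^j)$. Take $C=C'(\lambda-A)$ and
$D=0$, and apply the static controller $u=y$. By \eqref{eq:solve}, the
closed-loop equations with $\dot x=\lambda x-f$ are equivalent to $u=C'f$ and
$x=R(\lambda,\hat A)f$. So the controller is compatible and $A_T=\hat A$.

(b) By Proposition~\ref{pro:shift}(b), $\hat A=A-NC$ with
$N\in\LL(\CC^j,X)$ and $C\in\LL(\Dom(A),\CC^j)$. Take $D=0$ and any
$\lambda\notin\Spec(A)$. By \eqref{eq:AM}, $\we(0,I)=\we(\hat A)<0$. A hidden
mode is an eigenvalue of $\hat A$ or of $\hat A^*$, so none lies in
$\CC_{\ge0}$. Apply Theorem~\ref{thm:main} with $(H,M)=(0,I)$.

(c) Let $\Pi$ be the projection in (E1) for $\omega=0$. Take $U=Y=\Ima\Pi$,
let $B$ be the inclusion, and let $C=\Pi$. Then $\Sys(A,B,C)$ has no hidden
mode in $\CC_{\ge0}$, and Proposition~\ref{pro:design} applies.
\end{proof}

\section{Examples}\label{sec:examples}

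\subsection{Transport equation}

A classical delay system shows that quasi-finiteness is not necessary, so
Theorem~\ref{thm:classical} is strictly stronger than the results of
\cite{XCFS}.

\begin{example}[Delayed measurement]
On $X=\CC\times L^2(0,1)$, consider
\[
 \dot p=p+u,\qquad \partial_tq+\partial_\xi q=0,\qquad q(t,0)=p(t),\qquad
 y=q(t,1).
\]
This plant has the form $\Sys(A,B,C)$. The operator $e^{At}$ has rank one for
$t\ge1$, so $\we(A)=-\infty$. The spectrum of $A$ is the simple eigenvalue
$1$, with eigenvector $(1,e^{-\xi})$ and left eigenvector $(p,q)\mapsto p$.
This eigenvalue is not hidden. By Theorem~\ref{thm:classical}, strictly proper
controllers achieve every decay rate.

The eigenspace is the only nonzero finite-dimensional invariant subspace.
Hence there is no adapted subspace basis, and only one modal truncation has a
stable remainder. The transfer function of that remainder is
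$(e^{-s}-e^{-1})/(s-1)$. Testing with a constant input shows that its gain in
the sense of \cite{XCFS} is at least $1-e^{-1}$. The plant is not
quasi-finite.
\end{example}

\subsection{Wave equations}

In the decomposition \eqref{eq:band}, each eigenvalue in $\CC_{\ge0}$ belongs
to a block. Each block contributes a bounded number of eigenvalues, all within
a bounded distance of $ik$. Conversely, the eigenvalues of a skew-adjoint
operator with compact resolvent can be grouped according to the integer parts
of their frequencies. Theorem~\ref{thm:generators} thus gives the following.

\begin{corollary}
Let $A$ be a generator on a Hilbert space, and list its eigenvalues
$\lambda_n\in\CC_{\ge0}$ with multiplicity. If some node with generator $A$ is
stabilized by a controller, then the number of $\lambda_n$ in a horizontal
strip of height one is bounded. If the controller is strictly proper, then
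also $\sum_n(1+|\lambda_n|)^{-1}<\infty$. When $A$ is skew-adjoint with
compact resolvent, these conditions are also sufficient, in the respective
cases, for the existence of such a node and controller.
\end{corollary}

The undamped string has frequencies $\pm\pi n$. It can be stabilized for
suitable input and output operators, but never by a strictly proper
controller, however unbounded those operators are. For the undamped Dirichlet
wave equation on a smooth bounded domain of dimension at least two, Weyl's law
violates the first condition. No node with this generator can be stabilized by
a finite-dimensional controller.

\subsection{Dispersive equations}

When the eigenvalues are well separated, $\we(0,M)$ can be computed, and
Theorem~\ref{thm:main} becomes an explicit test for strictly proper
controllers. The computation is an eigenvector perturbation argument in the
spirit of \cite{LT2}.

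\begin{proposition}\label{pro:diagonal}
Let $U$ and $Y$ be finite-dimensional. Let $X$ have an orthonormal basis
$(e_n)_{n\ge1}$ with $Ae_n=\lambda_ne_n$, the $\lambda_n$ being distinct. Put
$\theta_n=(1+|\lambda_n|)^{1/2}$, $N_n=\langle N\,\cdot,e_n\rangle\in U^*$ and
$C_n=Ce_n\in Y$. Assume that
\[
 \sum_n\theta_n^{-2}<\infty,\qquad \|N_n\|\lesssim\theta_n^{-1},\qquad
 \|C_n\|\lesssim\theta_n,\qquad
 \kappa_n:=\sum_{l\ne n}\frac1{|\lambda_n-\lambda_l|}\to0.
\]
Then $\we(0,M)=\limsup_n\Rea(\lambda_n-N_nMC_n)$ for every $M\in\LL(Y,U)$.
\end{proposition}

\begin{proof}
We use \eqref{eq:AM}. Split off the first $n_0$ modes. Their action on the
other modes in $A_M$ is bounded and of finite rank. By Lemma~\ref{lem:cascade}
and (E2), they can be discarded. So we may assume that $\sup\kappa_n$ and
$\sum\theta_n^{-2}$ are as small as we please, with unchanged constants in the
other two hypotheses.

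Put $b_n=-N_nM$, and fix $\beta>0$ with $\|b_n\|\|C_n\|\le\beta$ for all $n$.
Take $\sup\kappa_n\le1/(4\beta)$. On the disc $|s-\lambda_n|\le2\beta$ we then
have $|s-\lambda_l|\ge|\lambda_n-\lambda_l|/2$ for $l\ne n$. Hence
\[
 P_n(s)=\sum_{l\ne n}\frac{C_lb_l}{s-\lambda_l}\in\LL(Y)
 \quad\text{satisfies}\quad \|P_n(s)\|\le2\beta\kappa_n\le\tfrac12.
\]
The continuous map $s\mapsto\lambda_n+b_n(I-P_n(s))^{-1}C_n$ sends this disc
into itself. It has a fixed point $\mu_n$ by Brouwer's theorem, and
$\mu_n=\lambda_n+b_nC_n+o(1)$. Set
\[
 \eta_n=(I-P_n(\mu_n))^{-1}C_n,\qquad
 q_n=e_n+\sum_{l\ne n}\frac{b_l\eta_n}{\mu_n-\lambda_l}\,e_l\in\Dom(A).
\]
Then $Cq_n=C_n+P_n(\mu_n)\eta_n=\eta_n$, and comparing coordinates gives
$A_Mq_n=\mu_nq_n$.

Let $Q$ be the matrix with columns $q_n$. Give $\Dom(A)$ the equivalent norm
$(\sum\theta_n^4|x_n|^2)^{1/2}$. In the normalized bases of $X$ and $\Dom(A)$,
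the off-diagonal entries of $Q$ are bounded by a constant times
\[
 \frac{\max\{\theta_n/\theta_l,\ \theta_l/\theta_n\}}{|\lambda_n-\lambda_l|}
 \le\frac1{|\lambda_n-\lambda_l|}+\frac1{\theta_n\theta_l},
\]
where the inequality is obtained as in \eqref{eq:weights}. By Schur's test and
the Cauchy--Schwarz inequality,
$\|Q-I\|\lesssim\sup\kappa_n+\sum\theta_n^{-2}$ on both spaces. So $Q$ is
invertible on both when $n_0$ is large, and
$A_M=Q\operatorname{diag}(\mu_n)Q^{-1}$. This is a generator with essential
growth bound $\limsup\Rea\mu_n$.
\end{proof}

\begin{example}[Schr\"odinger equation]
On $X=L^2(0,1)$, consider
\[
 \partial_tx=i\partial_\xi^2x,\qquad x(t,0)=u(t),\qquad x(t,1)=0,\qquad
 y=\partial_\xi x(t,0).
\]
This is a node with $\lambda=0$, $Nu=(1-\xi)u$, $Cz=z'(0)$ and $D=-1$. In the
basis $e_n=\sqrt2\sin(\pi n\xi)$,
\[
 \lambda_n=-i\pi^2n^2,\qquad N_n=\frac{\sqrt2}{\pi n},\qquad
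 C_n=\sqrt2\,\pi n,\qquad \kappa_n=O\Bigl(\frac{\log n}{n}\Bigr).
\]
There are no hidden modes, and Proposition~\ref{pro:diagonal} gives
$\we(0,M)=-2\Rea M$. By Theorem~\ref{thm:main}, strictly proper
finite-dimensional controllers achieve every decay rate, although $e^{At}$ is
unitary. Thus finiteness of the unstable part is not necessary for general
nodes.
\end{example}

\begin{example}[The integral term is indispensable]
On $X=\ell^2(\ZZ\setminus\{0\})$, take the beam-like spectrum
$\lambda_n=in|n|$, with $\lambda=0$, $N_n=1/|n|$, $C_n=|n|$ and $D=0$. There
are no hidden modes, and Proposition~\ref{pro:diagonal} gives
$\we(0,M)=-\Rea M$. Again every decay rate is attainable.

However, no controller with $M=0$ stabilizes this node, whatever its order and
feedthrough. To see this, let $Je_n=e_{-n}$. If $(x,u,\dot x,y)\in S$, then
$(Jx,u,-J\dot x,y)\in S$. For a compatible static controller $u=Hy$, this
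gives $JA_TJ=-A_T$, and so $e^{A_Tt}Je^{A_Tt}J=I$. Hence
$\|e^{A_Tt}\|_{\mathrm{ess}}\ge1$ for all $t$. We conclude that
$\we(H,0)\ge0$ for every $H$, and Theorem~\ref{thm:main} gives the claim.
\end{example}

\section{Conclusion}

A node can be stabilized by a finite-dimensional linear time-invariant
controller exactly when it has no unstable hidden mode and some finite-rank
proportional-integral feedback gives it a finite unstable part. For the plants
and controllers of \cite{XCFS}, this shows that the necessary conditions found
there are sufficient. On Hilbert spaces, the stabilizable generators are those
with bandwise finite unstable part, and thinness of the frequency set marks
the limit of strictly proper control.

The general criterion still leaves a search over the pair $(H,M)$. We have
made it explicit for strictly proper controllers, under the assumptions of
Proposition~\ref{pro:admissible} or Proposition~\ref{pro:diagonal}. We give no
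bound on the order of the controller, and we do not know the analogue of
Theorem~\ref{thm:generators} on general Banach spaces.

\end{document}
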